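# Sharp Bounds on the Number of Key Parameters in Nonlinear Regression with Independently Varying Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** A poorly identifiable model is often fitted by estimating a few key parameters and holding the rest at typical values. We study how many must be estimated when in truth all $p$ parameters differ between subjects. The model is any square-integrable nonlinear map observed in Gaussian noise. The parameters vary independently over the population, and the typical values are an independent draw from it. All guarantees are averages over subjects and over our random choices.

First, we select parameters at random, in proportion to their sensitivities and before seeing the data. Adjusting only these produces a draw from the posterior of the full model, up to a small failure probability. This takes $O(A\sqrt{\log(2+A)})$ parameters, where $A$ is the sum of the sensitivities in noise units, each capped at one. Second, with no condition on sensitivities, $m$ common parameters and $pI/(2m)$ subject-specific ones give an exact posterior draw, where $I$ is the mutual information between parameters and data. This bound extends, with a larger constant, to well-conditioned log-concave populations. Third, both bounds have the optimal worst-case order, the second for $I\ge1$ and $\sqrt{pI}\le m\le p/60$. We deduce finite-sample guarantees for penalized nonlinear least squares without identifiability or true sparsity.

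## 1 Introduction

Mechanistic models often have more parameters than the data from one subject can determine [1]. A common remedy is to estimate a small subset. Yoon et al. [2] select it by penalizing deviations from typical values. In their head-neck model, 5 of 12 parameters account for almost as much variance as the full model.

Existing theory explains this success only in part. The oracle properties in [2, 3] assume that the unselected parameters truly equal their typical values and that the information matrix is nonsingular. Yoshida and Yoshida [4] remove identifiability, but their target is still a parsimonious true value. Column subset selection [5] controls the Jacobian at one point. It does not say whether the selected parameters can compensate for the others within their admissible ranges. Variance-based factor fixing [6] is global, but it does not refit. For a sum of $p$ identically distributed terms, it must retain a fixed fraction of them.

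In a real population every parameter varies. Our objective is to find how many must then be estimated. To state the problem, let

$$
y=F(\theta_0)+\sigma\xi,\qquad F(\theta)=\big(f(x_1;\theta),\dots,f(x_n;\theta)\big),\qquad \xi\sim\mathcal N(0,\mathrm{Id}_n).
\tag{1.1}
$$

The subject's parameter $\theta_0$ is independent of $\xi$. It has the population law $\pi$ on a product $\Theta=\Theta_1\times\dots\times\Theta_p$ of Borel subsets of $\mathbb R$. The map $F$ is Borel, and $\mathbb E\|F(\theta_0)\|^2<\infty$. Let $I$ be the mutual information between $\theta_0$ and $y$, in nats. The *risk* of $\hat\theta$ is $\mathbb E\|F(\hat\theta)-F(\theta_0)\|^2$. No method has risk below the Bayes risk

$$
R^*=\mathbb E\big\|F(\theta_0)-\mathbb E[F(\theta_0)\mid y]\big\|^2\le n\sigma^2 .
$$

A *design* is a pair $(S,\bar\theta)$, independent of $(\theta_0,y)$, consisting of a common subset $S\subset\{1,\dots,p\}$ and typical values $\bar\theta\in\Theta$. An *estimator* is a possibly randomized $\Theta$-valued function of $(y,S,\bar\theta)$. Its number of subject-specific parameters is

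$$
N(\hat\theta)=\#\{k\notin S:\hat\theta_k\ne\bar\theta_k\}.
$$

We call $\hat\theta$ *posterior-exact* if $(\hat\theta,y)$ has the same law as $(\theta_0,y)$. Given $y$, such an estimator and $\theta_0$ are independent posterior draws. Its risk is therefore $2R^*$, and its residual is distributed exactly as the noise.

We obtain three main results for independently varying parameters. First, a common subset sampled according to sensitivity suffices by itself (Theorem 1). Second, for every model, the common and subject-specific counts can satisfy $\mathbb E|S|\cdot\mathbb EN\le pI/2$ (Theorem 2). Third, both bounds have the best possible worst-case order, in the ranges given in Theorem 3. Section 3 applies them to the penalized estimators of [2].

The closest earlier work is on concentration of measure. Marton's inequality [7] yields $\mathbb EN\le\sqrt{pI/2}$ when $S$ is empty, and [8] gives an algorithmic counterpart. There, every changed coordinate depends on the target. Changing only a random set of coordinates is the tampering model of [9, 10], where a set of density $\rho$ can raise the probability of an event from $\mu$ to $\mu^{1-\rho}$ [11]. We show that combining the two kinds of change removes the dimension from the second. For example, once a random half of the parameters is free, $I$ further ones suffice on average, however large $p$ is.

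Our proofs use Marton's sequential coupling and the mixture decomposition behind tampering [9, 10]. Theorem 1 also uses the Gaussian likelihood-ratio estimate of differential privacy [12], and the observation in [13] that private outputs have nearly unbiased sequential posteriors. For dependent parameters, we follow the idea of Otto and Villani [14] of transporting along an entropy-decreasing dynamics.

## 2 Selection Bounds and Their Optimality

We use one of the following assumptions on the population. Neither restricts the model.

**Assumption 1** (Independent parameters) $\pi=\pi_1\otimes\dots\otimes\pi_p$.

**Assumption 2** (Dependent parameters) Let $P_k$ be the Markov kernel that redraws $\theta_k$ from its conditional law under $\pi$ given the other coordinates. There is $\kappa\ge1$ such that every law $\nu$ with $\mathrm{KL}(\nu\|\pi)<\infty$ satisfies

$$
\frac1p\sum_{k=1}^p\mathrm{KL}(\nu P_k\|\pi)\le\Big(1-\frac1{\kappa p}\Big)\mathrm{KL}(\nu\|\pi).
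$$

**Remark 1** Assumption 2 is known as approximate tensorization of entropy. By [15], it holds with $\kappa=\beta/\alpha$ if $\pi\propto e^{-U}$ on $\mathbb R^p$ and $0\prec\alpha\,\mathrm{Id}\preceq\nabla^2U\preceq\beta\,\mathrm{Id}$. This covers correlated Gaussian populations.

In the *random design with rates* $\rho_1,\dots,\rho_p$, we draw $\bar\theta\sim\pi$ and put each $k$ in $S$ with probability $\rho_k$, all independently. Our estimators repeat the following step.

**Lemma 1** *Let $\mu$ and $\nu=r\mu$ be probability measures, and let $\rho\in[0,1]$. Let $X\sim\mu$ and $\beta\sim\mathrm{Bernoulli}(\rho)$ be independent. There is a randomized function $X'$ of $(X,\beta)$ with law $\nu$ such that*

$$
\mathbb P(\beta=0,\ X'\ne X)\le\int(1-\rho-r)_+\,d\mu\le\min\Big\{\frac{\mathrm{KL}(\nu\|\mu)}{2\rho},\ \sqrt{\frac{\mathrm{KL}(\nu\|\mu)}2}\Big\}.
$$

Here and below, a bound with denominator $\rho=0$ is omitted.

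To define sensitivity, let $\theta\sim\pi$, and let $\theta^{(k)}$ be $\theta$ with its $k$th coordinate redrawn independently. Put

$$
D_k=\|F(\theta)-F(\theta^{(k)})\|/\sigma .
$$

Thus $\sigma^2\mathbb ED_k^2/2$ is the unnormalized total Sobol' index of parameter $k$.

**Theorem 1** (A common subset) *Let Assumption 1 hold. Choose $a_1,\dots,a_p\in[0,\infty]$ and $\eta\in(0,1)$, and set*

$$
A=\sum_k\min(1,a_k),\qquad t=\sqrt{2\log(2+A/\eta)},\qquad \rho_k=\min\{1,(t+\tfrac12)a_k\}.
$$

*The random design with these rates has $\mathbb E|S|\le(t+\frac12)A$. It admits a posterior-exact estimator with*

$$
\mathbb P(N>0)\le\mathbb EN\le\eta':=\eta+\sum_k\mathbb P(D_k>a_k).
$$

**Remark 2** If $D_k\le a_k$ almost surely, then $\eta'=\eta$. Moments also suffice: the choice $a_k=e(\mathbb ED_k^q)^{1/q}$ with $q=\log(p/\eta)$ gives $\eta'\le2\eta$ by Markov's inequality. Since $A\le(p\sum_k a_k^2)^{1/2}$, a model with bounded $\sum_k a_k^2$ needs only $O(\sqrt{p\log p})$ common parameters at fixed $\eta$.

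The next theorem needs no sensitivity bound, and its design does not depend on the model.

**Theorem 2** (Common and subject-specific parameters) *Use the random design with all rates equal to $\rho\in[0,1]$, so that $\mathbb E|S|=\rho p$.*

*(i) Under Assumption 1, some posterior-exact estimator satisfies*

$$
\mathbb EN\le\min\Big\{\frac I{2\rho},\ \sqrt{\frac{pI}2}\Big\}.
$$

*(ii) Under Assumption 2, if $\rho>0$, some posterior-exact estimator satisfies $\mathbb EN\le3\kappa I/\rho$.*

**Remark 3** The second bound in (i) is Marton's. The proof of (i) applies to any target law $\nu$, with $\mathrm{KL}(\nu\|\pi)$ in place of $I$. In particular, a random point of a product space can be moved into any event of probability $\mu>0$ by changing a random set of density $\rho$ and, on average, at most $\log(1/\mu)/(2\rho)$ other coordinates.

The lower bounds below hold for every design, including those that optimize $S$ and $\bar\theta$ for the model.

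**Theorem 3** (Optimality) *Each of the following holds for some smooth model satisfying Assumption 1.*

*(i) Let $d\ge1$ and $\sqrt{pd}\le m\le p/60$. The model has $I\le d$, $\mathbb EF(\theta_0)=0$ and $2R^*\le V/8$, where $V=\mathbb E\|F(\theta_0)\|^2$. If $\mathbb E|S|\le m$, every estimator with risk at most $V/8$ has*

$$
\mathbb EN\ge10^{-6}\,pd/m .
$$

*(ii) Let $0<a\le1$, $C\ge1$ and $p\ge49C/a^2$, and put $A=pa$. The model has $D_k\le a$ for all $k$. If $\mathbb E|S|\le A/(49\sqrt C)$, every estimator with $N=0$ has risk at least $CR^*$.*

*(iii) Let $p$ be sufficiently large, $a=p^{-1/4}$ and $A=pa$. The model has $D_k\le a$ for all $k$. If $\mathbb E|S|\le A\sqrt{\log A}/100$, every posterior-exact estimator has $\mathbb P(N>0)\ge1/2$.*

Part (i) with $m=\sqrt{pd}$ also covers all smaller budgets. Consider therefore $1\le d\le p/3600$ and $0\le m\le p/60$. Over models with independent parameters and $I\le d$, the worst-case number of subject-specific parameters needed for posterior exactness has order

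$$
\min\{\sqrt{pd},\ pd/m\}.
\tag{2.1}
$$

Appendices A to D contain the proofs of Lemma 1 and Theorems 1 to 3.

## 3 Application to Regularized Nonlinear Regression

### 3.1 The penalized estimator

The estimators above use $\pi$. Penalized least squares needs only the single draw $\bar\theta$.

In this subsection, $\Theta$ is compact and $F$ is continuous. The penalty $p_\lambda\ge0$ is lower semicontinuous, with $p_\lambda(0)=0$ and $p_\lambda(|u-v|)\le\lambda$ for $u,v\in\Theta_k$. Examples are the $L_0$ penalty $\lambda1\{u\ne0\}$ and, for parameters normalized to $[0,1]$, the $L_1$ penalty. Let $\hat\theta$ be a measurable minimizer of

$$
Q(\theta)=\frac{\|y-F(\theta)\|^2}{2\sigma^2}+\sum_{k\notin S}p_\lambda(|\theta_k-\bar\theta_k|).
\tag{3.1}
$$

For empty $S$, this is a rescaling of the criterion in [2]. With $u_\theta=(F(\theta)-F(\theta_0))/\sigma$, define the offset complexity [16]

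$$
\Delta=\mathbb E\sup_{\theta\in\Theta}\big\{\langle\xi,u_\theta\rangle-\tfrac14\|u_\theta\|^2\big\}.
$$

The standard risk bound for least squares with all $p$ parameters free is $4\sigma^2\Delta$.

**Theorem 4** *Let Assumption 1 hold, and let $d>0$ satisfy $d\ge\max(I,\Delta)$.*

*(i) Use the random design with all rates equal to $\rho>0$, and take $\lambda=2\rho$. Then $\hat\theta$ has risk at most $8\sigma^2d$. With the $L_0$ penalty, $\mathbb EN\le d/\rho$.*

*(ii) Take $S$ empty, $\bar\theta\sim\pi$ and $\lambda=\sqrt{2d/p}$. Then $\hat\theta$ has risk at most $8\sigma^2d$. With the $L_0$ penalty, $\mathbb EN\le\sqrt{2pd}$.*

*(iii) Use the design of Theorem 1, and let $\hat\theta$ instead minimize $\|y-F(\theta)\|$ subject to $N(\theta)=0$. There is an event $G$ with $\mathbb P(G)\ge1-\eta'$ and*

$$
\mathbb E\big[\|F(\hat\theta)-F(\theta_0)\|^21_G\big]\le8\sigma^2\Delta .
$$

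The proof is in Appendix E.

### 3.2 Sloppy models and cohorts

Suppose that $F(\Theta)$ lies in a box, of any orientation, with sides $w_1,\dots,w_n$. The Gaussian channel bound and coordinatewise maximization give

$$
I\le\frac12\sum_j\log(1+w_j^2/\sigma^2),\qquad \Delta\le\sum_j\min(1,w_j/\sigma).
$$

Quinn et al. [17] obtain geometrically decaying widths for models that are uniformly bounded and analytic in a scalar input. If $w_j\le we^{-cj}$ for a fixed $c>0$, we may take $d=O(\log^2(2+w/\sigma))$. Theorem 4(ii) then selects $O(\sqrt p\log(2+w/\sigma))$ parameters on average.

Yoon et al. [2] also seek one subset for a whole cohort. Apply Theorem 2(i) to $J$ subjects with the same design, and take the union of the selected sets. Its expected size is at most $\rho p+JI/(2\rho)$. Optimizing $\rho$ gives the bound $\sqrt{2pJI}$, whereas separate applications of Marton's inequality give a bound linear in $J$.

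### 3.3 Reduction of a noise-free model

**Corollary 1** *Let Assumption 1 hold, and suppose that changing $\theta_k$ alone moves $F$ by at most $c_k$. For $\delta>0$, put $A_\delta=2\sqrt n\sum_kc_k/\delta$. There are a random design and a random $\tilde\theta$ with $N(\tilde\theta)=0$ such that*

$$
\mathbb E|S|\le A_\delta\Big(\tfrac12+\sqrt{2\log(2+2A_\delta)}\Big),\qquad \mathbb E\|F(\tilde\theta)-F(\theta_0)\|\le\delta .
$$

*Proof.* Add artificial noise with $\sigma=\delta/(2\sqrt n)$, and apply Theorem 1 with $a_k=c_k/\sigma$ and $\eta=1/2$. Reset the coordinates of the estimator outside $S$ to their typical values. Each of these has $\rho_k<1$, so $c_k<\sigma$. The expected error is at most $\sqrt{2R^*}+\sigma\mathbb EN\le(\sqrt{2n}+\frac12)\sigma\le\delta$. ∎

### 3.4 Choice of typical values and penalty

The implementation in [2] uses averaged typical values and the $L_1$ penalty. Either kind of choice can destroy the order $\sqrt p$.

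Let $\pi$ be uniform on $[0,1]^p$, let $F(\theta)=\sum_k\theta_k^2$, and let $S$ be empty. Call $\theta$ *accurate* if $|F(\theta)-F(\theta_0)|\le\sqrt p/10$. For $\sigma=\gamma\sqrt p$, Theorem 4(ii) applies with $d=\max\{1,\frac12\log(1+\gamma^{-2})\}$. For small fixed $\gamma$, the $L_0$ estimator is thus accurate with probability close to one and has $\mathbb EN=O(\sqrt p)$.

**Proposition 1** *In this model, the following hold as $p\to\infty$.*

*(i) If $\bar\theta$ is the population mean, then with probability tending to one every accurate $\theta$ has $N(\theta)\ge p/10$.*

*(ii) If $\bar\theta\sim\pi$, then with probability eventually at least $0.3$, every accurate minimizer of (3.1) with the $L_1$ penalty and any $\lambda>0$ has $N\ge p^{3/4}/6$.*

The proof is in Appendix F. Part (i) is a form of the failure of averaging observed in neuron models [18].

## 4 Discussion

The results separate fitting from interpretation. In Theorem 2, the common subset is chosen without looking at the model or the data, and every true parameter may differ from its typical value. A good fit with few parameters is therefore not, by itself, evidence that the other parameters are constant across subjects.

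Posterior exactness holds after averaging over the design. For one fixed design, the unselected parameters show no uncertainty. Risk and size bounds do transfer to a fixed design. Averaging the sum of $|S|$, the conditional risk and the conditional mean of $N$, each divided by its bound, gives one pair $(S,\bar\theta)$ that meets all three bounds within a factor of three.

There are three main limitations. The bounds are informative when $A$ or $I$ is small relative to $p$, so they concern large models and do not predict the count of five in [2]. We give no running-time guarantee, since the exact estimators require marginal likelihoods and (3.1) requires global optimization. Finally, Theorem 1 is proved only for independent parameters.

## 5 Conclusions

We bounded the number of parameters that must be estimated in Gaussian nonlinear regression without assuming identifiability or true sparsity. For independently varying parameters, sensitivity sampling gives a common subset of optimal worst-case order. The trade-off between common and subject-specific parameters is (2.1) in the stated range. Least squares with an $L_0$ penalty around one population draw satisfies the same upper bound, with $d\ge\max(I,\Delta)$. Whether Theorem 1 extends to dependent populations remains open.

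## Appendix A Proof of Lemma 1

If $\beta=0$, keep $X'=X$ with probability $\min\{1,r(X)/(1-\rho)\}$. In all other cases, draw $X'$ from the normalization of $(r-1+\rho)_+\mu$.

The kept values contribute the measure $\min(1-\rho,r)\mu$. The remaining probability is

$$
1-\int\min(1-\rho,r)\,d\mu=\int(r-1+\rho)_+\,d\mu .
$$

Hence the redrawn values contribute $(r-1+\rho)_+\mu$, and the two contributions sum to $r\mu$. The probability that $\beta=0$ and $X$ is not kept equals $\int(1-\rho-r)_+d\mu$.

This integral is at most the total variation distance $\int(1-r)_+d\mu$, so Pinsker's inequality gives the square-root bound. For $\rho>0$,

$$
(1-\rho-r)_+\le\frac{(1-r)_+^2}{4\rho}\le\frac{r\log r-r+1}{2\rho}.
$$

Integration gives the other bound. ∎

## Appendix B Proof of Theorem 1

Let $\phi$ be the density of $\sigma\xi$, and define

$$
L_k(y;\theta_{\le k})=\int\phi\big(y-F(\theta_{\le k},z)\big)\,\pi_{>k}(dz),\qquad 0\le k\le p .
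$$

Under the posterior, the conditional density of $\theta_k$ given $\theta_{<k}$, relative to $\pi_k$, is $L_k/L_{k-1}$. We use the estimator in Table 1.

**Table 1** Sequential selection and estimation

| | |
|---|---|
| Input | The data $y$, the design $(S,\bar\theta)$ and its rates |
| Step $k=1,\dots,p$ | Put $r_k(\omega)=L_k(y;\hat\theta_{<k},\omega)/L_{k-1}(y;\hat\theta_{<k})$. Obtain $\hat\theta_k$ from Lemma 1 with $\mu=\pi_k$, $r=r_k$, $X=\bar\theta_k$ and $\beta=1\{k\in S\}$. |
| Output | $\hat\theta$ |

The pair $(\bar\theta_k,1\{k\in S\})$ is independent of $(y,\hat\theta_{<k})$. By induction, $\hat\theta_{\le k}$ given $y$ has the posterior marginal law. Thus $\hat\theta$ is posterior-exact for any rates, and

$$
\mathbb EN\le\sum_kh_k,\qquad h_k=\mathbb E\int(1-\rho_k-r_k)_+\,d\pi_k .
\tag{B.1}
$$

The pair $(y,\hat\theta_{<k})$ has density $L_{k-1}$ relative to $dy\otimes\pi_{<k}$. Therefore

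$$
h_k=\iiint\big[(1-\rho_k)L_{k-1}(y;\theta_{<k})-L_k(y;\theta_{<k},\omega)\big]_+\,\pi_k(d\omega)\,\pi_{<k}(d\theta_{<k})\,dy .
$$

The expression in brackets is the average, over $\theta_{\ge k}\sim\pi_{\ge k}$, of

$$
(1-\rho_k)\phi\big(y-F(\theta)\big)-\phi\big(y-F(\theta_{<k},\omega,\theta_{>k})\big).
$$

By Jensen's inequality, moving the positive part inside this average can only increase the integral. Integrating over $y$ then gives

$$
h_k\le\mathbb E\big(1-\rho_k-e^{-D_kZ-D_k^2/2}\big)_+,
\tag{B.2}
$$

where $Z$ is standard normal and independent of $D_k$.

If $\rho_k=1$, then $h_k=0$. Otherwise $\rho_k=(t+\frac12)a_k$, and $a_k<1$ because $t>1$. On $\{D_k\le a_k\}$, the inequality $e^x\ge1+x$ bounds the integrand of (B.2) by

$$
(D_kZ+D_k^2/2-\rho_k)_+\le(D_kZ-ta_k)_+\le a_k(Z-t)_+ .
$$

Elsewhere the integrand is at most one. Since $\mathbb E(Z-t)_+\le e^{-t^2/2}$,

$$
\mathbb EN\le Ae^{-t^2/2}+\sum_k\mathbb P(D_k>a_k)\le\eta'.
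$$

Finally, $\rho_k\le(t+\frac12)\min(1,a_k)$ gives the bound on $\mathbb E|S|$. ∎

## Appendix C Proof of Theorem 2

*Proof of (i).* Use Table 1, and put $I_k=\mathbb E\,\mathrm{KL}(r_k\pi_k\|\pi_k)$. The chain rule gives $\sum_kI_k=I$. Lemma 1 and Jensen's inequality give $h_k\le\min\{I_k/(2\rho),\sqrt{I_k/2}\}$. Sum these in (B.1), using the Cauchy–Schwarz inequality for the second bound.

*Proof of (ii).* We run a Gibbs sampler from the posterior toward $\pi$ and then undo its steps with Lemma 1.

Fix $T>0$. Let $\tau_1<\dots<\tau_J$ be a Poisson process of rate $p$ on $[0,T]$, with independent uniform labels $k_j\in\{1,\dots,p\}$. Given these, draw independent coins

$$
\beta_j\sim\mathrm{Bernoulli}(\epsilon(\tau_j)),\qquad \epsilon(\tau)=\frac\rho{2\kappa}e^{-\tau/(2\kappa)} .
$$

By Poisson thinning, the indices belong to $\{k_j:\beta_j=1\}$ independently, each with probability $1-\exp(-\int_0^T\epsilon)\le\rho$. Add further indices independently to obtain a set $S$ with rate exactly $\rho$. All these variables are independent of $(\theta_0,y,\bar\theta)$. An estimator that is given $S$ can draw them from their conditional law.

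Condition on $y$, the times and the labels, but not on the coins. Let $\nu_0$ be the posterior, and put $\nu_j=\nu_{j-1}P_{k_j}$ and $H_j=\mathrm{KL}(\nu_j\|\pi)$. Lemma 1 with rate zero turns $\bar\theta$ into $X_J\sim\nu_J$ with $\mathbb P(X_J\ne\bar\theta)\le\sqrt{H_J/2}$.

Suppose that $X_j\sim\nu_j$ has been constructed using only the coins $\beta_{j+1},\dots,\beta_J$. The coordinates other than $k_j$ have the same joint law under $\nu_j$ and $\nu_{j-1}$. Given them, coordinate $k_j$ has the same conditional law under $\nu_j$ as under $\pi$. Apply Lemma 1 to this coordinate with the coin $\beta_j$, taking its conditional law under $\nu_{j-1}$ as the target. This produces $X_{j-1}\sim\nu_{j-1}$.

By the chain rule, the mean conditional divergence in this step is $H_{j-1}-H_j$. Hence

$$
\mathbb P(\beta_j=0,\ X_{j-1}\ne X_j)\le(H_{j-1}-H_j)\,w(\tau_j),\qquad w(\tau)=\frac1{2\epsilon(\tau)}=\frac\kappa\rho e^{\tau/(2\kappa)} .
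$$

The output $\hat\theta=X_0$ is posterior-exact. A step with $\beta_j=1$ changes only a coordinate in $S$. Removing the conditioning, we obtain

$$
\mathbb EN\le p\,\mathbb E\sqrt{H_J/2}+\mathbb E\sum_{j=1}^J(H_{j-1}-H_j)\,w(\tau_j).
\tag{C.1}
$$

Write $H(\tau)=H_j$ when exactly $j$ Poisson points lie in $[0,\tau]$. We have $\mathbb EH_0=I$. By Assumption 2, each uniformly labelled step multiplies the expected divergence by at most $1-1/(\kappa p)$. Averaging over the Poisson count gives $\mathbb EH(\tau)\le Ie^{-\tau/\kappa}$.

Substitute $w(\tau_j)=w(0)+\int_0^{\tau_j}w'$ and use $H_J\ge0$. The second term in (C.1) is then at most

$$
w(0)I+\int_0^Tw'(\tau)\,\mathbb EH(\tau)\,d\tau\le\frac{\kappa I}\rho+\frac I{2\rho}\int_0^\infty e^{-\tau/(2\kappa)}d\tau=\frac{2\kappa I}\rho .
$$

The first term is at most $p\sqrt{Ie^{-T/\kappa}/2}$, which is at most $\kappa I/\rho$ for large $T$. ∎

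## Appendix D Proof of Theorem 3

*Proof of (i).* The model has many blocks of parameters, each of which rarely responds. Let $\pi$ be uniform on $[-1,1]^p$, and put $M_0=\lceil1536m^2/p\rceil$. The hypotheses give $M_0\le1537m^2/p\le p/2$.

Let $L$ be the least integer with $11^L\ge14M_0/d$, and put $q=11^{-L}$. Then $1\le L\le M_0$ and

$$
\frac d{154M_0}<q\le\frac d{14M_0}.
\tag{D.1}
$$

Set $B=\lceil M_0/L\rceil$, $M=BL\in[M_0,2M_0]$ and $b=\lfloor p/M\rfloor\ge p/(2M)$. Take $B$ disjoint blocks of $Lb$ coordinates, and let $Z_j(\theta)$ be the sum over block $j$. Define $h>0$ by $\mathbb P(Z_j(\theta_0)>h)=q$.

A sum $W$ of $b$ coordinates has $\mathbb EW^2=b/3$ and $\mathbb EW^4\le3(\mathbb EW^2)^2$. The Paley–Zygmund inequality and symmetry give $\mathbb P(W>\sqrt{b/12})\ge3/32>1/11$. Splitting a block into $L$ such sums shows that $h\ge L\sqrt{b/12}$. Consequently

$$
Bh\ge M\sqrt{b/12}\ge\sqrt{Mp/24}\ge8m .
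\tag{D.2}
$$

Choose $h'>h$ with $q':=\mathbb P(Z_j(\theta_0)\ge h')\ge3q/4$. Let $\psi$ be smooth, odd and nondecreasing, equal to $0$ on $[0,h]$ and to $1$ on $[h',\infty)$. Take $n=B$, $F_j=\psi(Z_j)$ and $\sigma^2=q/16$. Then $3Bq/2\le V\le2Bq$, and $2R^*\le2B\sigma^2\le V/8$.

To bound $I$, let $C_j$ record which of four cases holds: $Z_j\le-h'$, $|Z_j|\le h$, $Z_j\ge h'$, or none of these. In the first three cases $F_j$ is constant. The blocks are independent, so the chain rule and the Gaussian channel bound give

$$
I\le B\big\{\mathrm H(C_1)+(q-q')\log(1+\sigma^{-2})\big\},
$$

where $\mathrm H$ is Shannon entropy. As $h'\downarrow h$, the expression in braces tends to the entropy of $(q,q,1-2q)$. That entropy is at most $2q(1+L\log11)<7qL$. For $h'$ close to $h$, we therefore have $I\le7Mq\le d$.

Now take any design with $\mathbb E|S|\le m$. Call a block *poor* if it contains at most $h/4$ elements of $S$. By (D.2), the expected number of other blocks is at most $4m/h\le B/2$. Choose signs $e_j$, depending only on $\bar\theta$, with $e_jZ_j(\bar\theta)\le0$.

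The design is independent of $\theta_0$. Thus the expected number of poor blocks with $F_j(\theta_0)=e_j$ is at least $Bq'/2\ge3Bq/8$. Any such block with $e_jF_j(\hat\theta)\le0$ contributes at least one to the squared error. The risk is at most $Bq/4$, so on average at least $Bq/8$ poor blocks have $e_jF_j(\hat\theta)>0$.

In each of these blocks, $|Z_j(\hat\theta)-Z_j(\bar\theta)|>h$. More than $h/2$ coordinates have therefore changed, and more than $h/4$ of them lie outside $S$. By (D.1) and (D.2),

$$
\mathbb EN\ge\frac{Bhq}{32}\ge\frac{mq}4\ge\frac{pd}{616\cdot1537\,m}\ge10^{-6}\,\frac{pd}m .
$$

*Proof of (ii).* Again let $\pi$ be uniform on $[-1,1]^p$. Put $b=\lceil48C/a^2\rceil\le49C/a^2$ and $B=\lfloor p/b\rfloor\ge p/(2b)$. Take $B$ disjoint blocks of size $b$ with sums $Z_j$, and let $F_j=a\sigma Z_j/2$. Then $D_k\le a$ and $R^*\le B\sigma^2$.

Condition on the design, and let block $j$ contain $m_j$ elements of $S$. If $N=0$, then $Z_j(\hat\theta)$ lies within $m_j$ of a constant. Since $Z_j(\theta_0)$ has variance $b/3$, the $L^2$ norm of $Z_j(\hat\theta)-Z_j(\theta_0)$ is at least $(\sqrt{b/3}-m_j)_+$. By Jensen's inequality, the risk is at least

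$$
\frac{a^2\sigma^2B}4\Big(\sqrt{b/3}-\frac{\mathbb E|S|}B\Big)_+^2 .
$$

We have $B\sqrt{b/12}\ge p/\sqrt{48b}\ge pa/(49\sqrt C)\ge\mathbb E|S|$. The risk is thus at least $a^2\sigma^2Bb/48\ge CR^*$.

*Proof of (iii).* Let $\pi$ be uniform on $\Theta=\{-1,1\}^p$, and take $\sigma=1$ and $F(\theta)=a\theta/2$. Put

$$
s=\sqrt{\tfrac12\log p}=\sqrt{\tfrac23\log A},\qquad q=\mathbb P(|y_1|>s),\qquad \mu=pqas/3,
$$

$$
T(\theta)=\sum_k\theta_k\,\mathrm{sgn}(y_k)\,1\{|y_k|>s\}.
$$

Since $\mathbb E[\theta_{0k}\mid y]=\tanh(ay_k/2)$ and $as\to0$, we have $\mathbb ET(\theta_0)\ge\mu$ for large $p$. The variance of $T(\theta_0)$ is at most $pq$. By posterior exactness, $T(\hat\theta)$ has the same law as $T(\theta_0)$. On the other hand, $T(\bar\theta)$ has mean zero and variance $pq$.

On $\{N=0\}$, we have $T(\hat\theta)\le T(\bar\theta)+2W$, where $W=\#\{k\in S:|y_k|>s\}$ has mean $q\,\mathbb E|S|$. The inequalities of Chebyshev and Markov give

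$$
\begin{aligned}
\mathbb P(N=0)&\le\mathbb P\big(T(\hat\theta)\le\mu/2\big)+\mathbb P\big(T(\bar\theta)>\mu/4\big)+\mathbb P(2W>\mu/4)\\
&\le\frac{180}{q\sqrt p\,s^2}+\frac{24\,\mathbb E|S|}{As}.
\end{aligned}
$$

The Gaussian tail bound $q\ge cp^{-1/4}/s$, with an absolute $c>0$, shows that the first term tends to zero. The second is less than $0.3$. ∎

## Appendix E Proof of Theorem 4

Let $\ell(\theta)$ and $\mathrm{pen}(\theta)$ be the two terms of (3.1). Let $Z\ge0$ be the supremum in the definition of $\Delta$. For every $\theta$,

$$
\ell(\theta)-\ell(\theta_0)=\tfrac12\|u_\theta\|^2-\langle\xi,u_\theta\rangle\ge\tfrac14\|u_\theta\|^2-Z .
\tag{E.1}
$$

*Proof of (i) and (ii).* Let $\theta^\dagger$ be the estimator of Theorem 2(i), with $\rho=0$ in case (ii). Posterior exactness gives $\mathbb E\ell(\theta^\dagger)=\mathbb E\ell(\theta_0)=n/2$. In both cases, $\mathbb E\,\mathrm{pen}(\theta^\dagger)\le\lambda\,\mathbb EN(\theta^\dagger)\le d$. Combining $Q(\hat\theta)\le Q(\theta^\dagger)$ with (E.1) yields

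$$
\mathbb E\big[\tfrac14\|u_{\hat\theta}\|^2+\mathrm{pen}(\hat\theta)\big]\le\Delta+d\le2d .
$$

This gives the risk bound. For the $L_0$ penalty, $\mathrm{pen}=\lambda N$, which gives the counts.

*Proof of (iii).* Take $\theta^\dagger$ from Theorem 1, and put $G=\{N(\theta^\dagger)=0\}$. On $G$ we have $\ell(\hat\theta)\le\ell(\theta^\dagger)$, so (E.1) gives

$$
\tfrac14\|u_{\hat\theta}\|^21_G\le Z+\ell(\theta^\dagger)-\min_\Theta\ell .
$$

By posterior exactness, $\ell(\theta^\dagger)-\min\ell$ has the law of $\ell(\theta_0)-\min\ell$. The latter is at most $Z$ by (E.1). The right side therefore has expectation at most $2\Delta$. ∎

## Appendix F Proof of Proposition 1

*Proof of (i).* We have $F(\bar\theta)=p/4$ and $F(\theta_0)=p/3+O_P(\sqrt p)$. Changing one coordinate of $\bar\theta$ raises $F$ by at most $3/4$. Every accurate $\theta$ thus has $N(\theta)\ge p/9-O_P(\sqrt p)$.

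*Proof of (ii).* The difference $F(\bar\theta)-F(\theta_0)$ has mean zero and variance $8p/45$. By the central limit theorem, the probability that it exceeds $\sqrt p/5$ has a limit greater than $0.31$. On this event, an accurate minimizer satisfies

$$
F(\bar\theta)-F(\hat\theta)\ge\sqrt p/10 .
\tag{F.1}
$$

Put $\theta_k^v=\min(\bar\theta_k,v)$, and choose $v\in[0,1)$ with $F(\theta^v)=F(\hat\theta)$. Optimality of $\hat\theta$ gives $\|\hat\theta-\bar\theta\|_1\le\|\theta^v-\bar\theta\|_1$. Coordinatewise minimization shows that $\theta^v$ is the unique minimizer of $F(\theta)+2v\|\theta-\bar\theta\|_1$. Hence $\hat\theta=\theta^v$.

Let $v_0=1-p^{-1/4}/5$ and $s_0=\#\{k:\bar\theta_k>v_0\}=(1+o_P(1))p^{3/4}/5$. If $v\ge v_0$, then

$$
F(\bar\theta)-F(\theta^v)\le2(1-v_0)s_0=\big(\tfrac2{25}+o_P(1)\big)\sqrt p .
$$

This contradicts (F.1) outside an event of vanishing probability that does not depend on $\lambda$. Outside such an event, $v<v_0$ and $N(\hat\theta)\ge s_0\ge p^{3/4}/6$. ∎
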